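# The Restricted Isometry Property and ℓ¹ recovery failure for typical sparse vectors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Davies and Gribonval constructed dictionaries whose restricted isometry constant (RIC) $\delta_{2m}$ is arbitrarily close to $1/\sqrt2$ and for which ℓ¹ minimisation misses some $m$-sparse vector. Cai and Zhang proved that this constant is optimal. We find the sharp constant at which such failure stops being exceptional: it is $(7+4\sqrt2)/17\approx0.7445$. Above this value, recovery can fail for every vector with $m$ nonzero coefficients in an arbitrarily large subdictionary. Below it, recovery is exact and stable for all but an exponentially small fraction of the signed supports in any sufficiently large subdictionary.**

**We obtain the corresponding threshold for every order between $m$ and $2m$, and for higher orders under a mild extra condition. At order $m$ it is $9/17$, compared with the sharp uniform bound $1/3$. We also show that failure occurs at $\delta_{2m}=1/\sqrt2$ exactly, for every $m$.**

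## I. Introduction and state of the art

We ask how widespread the failure of ℓ¹ minimisation can be for a dictionary with a given RIC. For a dictionary $\Phi\in\mathbb R^{M\times N}$ with columns (atoms) $\phi_j$, and a sparse vector $y^\star$, the estimator is

$$\hat y=\operatorname*{argmin}_y\|y\|_1\quad\text{s.t.}\quad\Phi y=\Phi y^\star.\tag{1}$$

We write $\|\cdot\|$ for the Euclidean and operator norms, and $y_\Omega$ for $y$ with its entries outside $\Omega$ set to zero. The RIC $\delta_k$ is the least $\delta$ such that

$$(1-\delta)\|z\|^2\le\|\Phi z\|^2\le(1+\delta)\|z\|^2$$

for all $z$ with at most $k$ nonzero entries. Atoms need not have unit norm. We put $\mu(\Phi)=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$.

A *pattern* is a vector $s\in\{0,\pm1\}^N$ with exactly $m$ nonzero entries. It is *recovered* if every $y^\star$ with $\operatorname{sign}(y^\star)=s$ is the unique solution of (1).

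### A. Known conditions for ℓ¹ sparse recovery

1) Davies and Gribonval [1], [2] showed that, for each $\epsilon>0$ and a suitable $m$, some pattern can fail when $\delta_{2m}\le1/\sqrt2+\epsilon$. They also gave examples for $\ell^p$, $p<1$, which were matched by a positive result in [3].

2) All patterns are recovered if $\delta_{tm}<\sqrt{(t-1)/t}$ with $t\ge4/3$ [4], or if $\delta_{tm}<t/(4-t)$ with $t<4/3$ [5], [6]. Here $tm\ge2$ is an integer. Both bounds are sharp. The counterexamples at order $2m$ in [4] and in the recent work [7] allow an excess of order $1/m$ over $1/\sqrt2$.

3) Recovery of *most* patterns is well understood for Gaussian dictionaries [8]. For deterministic dictionaries it follows from coherence conditions combined with spectral or statistical isometry conditions [9]–[11].

### B. New results

These results do not say whether a dictionary with $\delta_{2m}$ slightly above $1/\sqrt2$ can fail on a substantial proportion of the patterns. The following theorem answers this question.

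*Theorem 1:* Let $\delta_\star=(7+4\sqrt2)/17$.

1) For every $m\ge1$ there is a $(4m-1)\times4m$ dictionary with $\delta_{2m}=1/\sqrt2$ for which some pattern is not recovered.

2) For every $\delta<\delta_\star$ there are $c,C>0$ with the following property. If $m\ge C$, $\delta_{2m}\le\delta$, and $\Gamma$ is any set of at least $Cm$ indices, then all but a fraction $e^{-cm}$ of the patterns supported in $\Gamma$ are recovered.

3) For every $\delta>\delta_\star$ and all $n\ge m\ge1$ there are a dictionary with $\delta_{2m}\le\delta$ and a set $\Gamma$ of $n$ indices such that *no* pattern supported in $\Gamma$ is recovered.

Part 1 is Theorem 1 of [1] with $\epsilon=0$ and with $m$ arbitrary. Part 3 replaces its single failing vector by a whole failing subdictionary, and part 2 shows that the increase in the constant is the least possible. In part 2, $\Gamma$ may be the entire dictionary.

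Parts 2 and 3 are the case $t=2$ of a more general statement. For $t\ge1$ define

$$r=\begin{cases}t^2/4,&t\le2,\\ t-1,&t\ge2,\end{cases}\qquad\alpha=(\sqrt t+\sqrt r)^2,\qquad\delta_\star(t)=\frac{\alpha}{\alpha+2}.$$

*Theorem 2:* Fix $t\ge1$.

**(a)** For every $\delta>\delta_\star(t)$ and all $n\ge m\ge1$ there are a dictionary with $\delta_{tm}\le\delta$ and $\mu(\Phi)\le2/m$, and a set $\Gamma$ of $n$ indices, such that no $y^\star$ with $m$ or more nonzero entries in $\Gamma$ is a minimiser in (1).

**(b)** For every $\delta<\delta_\star(t)$ there are $c,C>0$, depending only on $t$ and $\delta$, with the following property. Let $m\ge C$ and $\delta_{tm}\le\delta$. If $t>2$, assume also that

$$|\langle\phi_i,\phi_j\rangle|\le0.998\,\|\phi_i\|^2\qquad(i\ne j).\tag{2}$$

Suppose that either

- $|\Gamma|\ge Cm$, or
- $|\Gamma|\ge m$ and $\mu(\Phi)\le c/\sqrt m$.

Then all but a fraction $e^{-cm}$ of the patterns $s$ supported in $\Gamma$ are recovered, and recovered stably in the following sense. Let $\Omega$ be the support of $s$, let $\operatorname{sign}(y^\star_\Omega)=s$, and let $\|x-\Phi y^\star\|\le\eta$. Then every minimiser $\hat y$ of $\|y\|_1$ subject to $\|x-\Phi y\|\le\eta$ satisfies

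$$\|\hat y-y^\star\|\le C\big(\eta+\|y^\star_{\Omega^c}\|_1/\sqrt m\big).\tag{3}$$

For large $m$ the dictionaries in (a) satisfy both (2) and the coherence condition. The threshold is therefore sharp in each case of (b), including that of a prescribed support, $|\Gamma|=m$.

| $t$ | $1$ | $4/3$ | $3/2$ | $2$ | $3$ |
|---|---|---|---|---|---|
| Threshold for all patterns [4]–[6] | 0.333 | 0.500 | 0.577 | 0.707 | 0.816 |
| $\delta_\star(t)$ | 0.529 | 0.624 | 0.661 | 0.745 | 0.832 |

The idea behind (b) is as follows. We build an approximate dual certificate that is linear in $s$. If it violated many constraints for a typical pattern, hypercontractivity would force it nearly to violate far more of them. The RIP excludes this when $\delta<\delta_\star(t)$.

Dual certificates go back to Fuchs [12], and inexact ones to Gross [13]. Testing the RIP on sparse vectors with a prescribed average is the method of Cai and Zhang [4]. We use it with independent sampling, as in Maurey's empirical method.

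## II. Dictionaries for which recovery fails

As in [1], [2], both constructions use null vectors with two levels of magnitude. We write $\mathbf 1$ for an all-ones vector.

*Proof of Theorem 1, part 1:* For $x\in\mathbb R^m$ and $y\in\mathbb R^{3m}$, with coordinate sums $X$ and $Y$, set

$$\Phi(x,y)=\Big(\tfrac1{\sqrt2}\big(x+\tfrac Ym\mathbf 1\big),\ \sqrt{\tfrac32}\big(y-\tfrac Y{3m}\mathbf 1\big)\Big).$$

The range has dimension $4m-1$, and

$$\|\Phi(x,y)\|^2=\tfrac12\|x\|^2+\tfrac32\|y\|^2+XY/m.$$

If $(x,y)$ is $2m$-sparse then $|XY|\le m\|x\|\|y\|$, with equality when $x$ and $y$ each have $m$ equal nonzero entries. The matrices $\frac12\begin{pmatrix}1&\pm1\\ \pm1&3\end{pmatrix}$ have eigenvalues $1\pm1/\sqrt2$, so $\delta_{2m}=1/\sqrt2$. The vectors $(\mathbf 1,0)$ and $(0,\frac13\mathbf 1)$ have the same image and the same ℓ¹ norm, so the first is not the unique minimiser. ■

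*Proof of Theorem 2(a):* Put $\lambda=\sqrt t/(\sqrt t+\sqrt r)$ and $b=\lambda+\sqrt{tr}$. Then $b>1$ and $(b+t)/\lambda=1+\alpha$.

A coefficient vector consists of $x\in\mathbb R^\Gamma$, where $|\Gamma|=n$, and one block $y_s\in\mathbb R^L$ for each pattern $s$ on $\Gamma$. Let $Y_s$ be the coordinate sum of $y_s$, and let $f=\frac1m\sum_sY_s\,s$. For $\beta>1$ define

$$\Phi(x,y)=\Big(x+\beta f,\ \sqrt b\,\big(y_s-\tfrac{Y_s}L\mathbf 1\big)_s\Big),\qquad\Phi_0(x,y)=(x+f,\sqrt b\,y).$$

Let $(x,y)$ be $tm$-sparse, with $\theta m$ nonzero entries in $x$. Let $f'$ be the restriction of $f$ to the support of $x$. Since $\|y\|_1^2\le(t-\theta)m\|y\|^2$, the triangle inequality gives

$$\|f\|^2\le(t-\theta)\|y\|^2,\qquad\|f'\|^2\le\min(\theta,1)(t-\theta)\|y\|^2\le r\|y\|^2.$$

Consequently

$$\|x+f\|^2\ge\|x+f'\|^2\ge\lambda\|x\|^2-\tfrac\lambda{1-\lambda}\|f'\|^2\ge\lambda\|x\|^2-\sqrt{tr}\,\|y\|^2,$$

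$$\|x+f\|^2\le(1+t)\|x\|^2+\tfrac1t\|f'\|^2+\|f\|^2\le(1+t)\|x\|^2+t\|y\|^2.$$

Thus $\lambda\|z\|^2\le\|\Phi_0z\|^2\le(b+t)\|z\|^2$ for $tm$-sparse $z$. For such $z$ we also have

$$\|(\Phi-\Phi_0)z\|^2\le\big((\beta-1)^2t+btm/L\big)\|z\|^2.$$

Distinct atoms of $\Phi$ have inner products of modulus at most $\beta^2/m+b/L$. Take $\beta$ close to 1 and $L$ large, and multiply $\Phi$ by $\sqrt{2/(b+t+\lambda)}<1$. This gives $\delta_{tm}\le\delta$ and $\mu(\Phi)\le2/m$.

Finally, let $s$ be the sign pattern of $m$ nonzero entries of $y^\star$ in $\Gamma$. Let $z$ have $x=-s$, $y_s=\frac m{\beta L}\mathbf 1$, and all other blocks zero. Then $\Phi z=0$, and for small $\epsilon>0$,

$$\|y^\star+\epsilon z\|_1\le\|y^\star\|_1-\epsilon m(1-1/\beta)<\|y^\star\|_1.\qquad■$$

## III. Recovery below the threshold

This section proves Theorem 2(b). Implied constants depend only on $t$ and $\delta$. We always take $m$ large in terms of these and of any auxiliary parameters.

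Choose $0<\gamma\le0.002$ such that

$$\kappa:=1+\alpha(1-12\gamma)>\frac{1+\delta}{1-\delta}.$$

Put $k=\lfloor tm\rfloor$ and rescale $\Phi$ so that

$$\|z\|^2<\|\Phi z\|^2\le\kappa\|z\|^2\quad\text{for all nonzero $k$-sparse }z.\tag{4}$$

Let $K=\Phi^T\Phi-I$. Its principal submatrices of size at most $k$ have their eigenvalues in $(0,\alpha)$.

We use three standard facts.

- **Concentration** (a consequence of the bounded differences inequality [14]). In a product of $m$ probability spaces with Hamming distance $d_H$, every nonempty set $\mathcal A$ satisfies $\mathbb P(\mathcal A)\,\mathbb P(d_H(\cdot,\mathcal A)\ge u)\le e^{-u^2/m}$.
- **Two-set hypercontractivity** [15, Ch. 9–10]. Let $s$ be uniform on $\{\pm1\}^m$. Obtain $s'$ by flipping each sign independently with probability $(1-\rho)/2$, where $0\le\rho\le1$. Then $\mathbb P(s\in\mathcal A,\,s'\in\mathcal B)\le(\mathbb P(\mathcal A)\mathbb P(\mathcal B))^{1/(1+\rho)}$.
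- **Khintchine's inequality** [15, Ch. 9]. For such $s$ and $p\ge2$, $(\mathbb E|\langle a,s\rangle|^p)^{2/p}\le p\|a\|^2$.

### A. A certificate for each atom

*Lemma 1:* For each index $i$ there are a set $T_i\ni i$ of size $d_i\le2$ and vectors $x_i,u_i$ supported in $T_i$, with $\|x_i\|\le\sqrt2$, such that

$$\langle\phi_i,\Phi x_i\rangle=1,\qquad|\langle\phi_j,\Phi x_i\rangle|\le0.998\quad(j\ne i),\tag{5}$$

$$\frac{\|\Phi(x_i-u_i)\|^2}{t-r}+\frac{d_i}r\,u_i^TKu_i\le\frac1\alpha.\tag{6}$$

No index lies in more than 35 of the sets $T_i$. If (2) holds, then $x_i=e_i/\|\phi_i\|^2$.

*Proof:* Let $a=K_{ii}$. If $|K_{ij}|\le0.998(1+a)$ for all $j\ne i$, take $T_i=\{i\}$. Otherwise take $T_i=\{i,j\}$ for one $j$ violating this bound. Let $A$ be the principal submatrix of $K$ on $T_i$, let $G=I+A$, and set

$$F=(t-r)G+\frac r{d_i}G^2A^{-1},\qquad u_i=\frac r{d_iF_{ii}}GA^{-1}e_i,\qquad x_i=u_i+\frac{t-r}{F_{ii}}e_i.$$

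Then $Gx_i=Fe_i/F_{ii}$, which gives the equality in (5). The left side of (6) equals $1/F_{ii}$, so (6) amounts to $F_{ii}\ge\alpha$.

If $d_i=1$, then $F_{ii}=t+r+ta+r/a\ge\alpha$. Also $x_i=e_i/(1+a)$, so (5) holds.

Now let $d_i=2$. Then (2) fails, so $t\le2$. Hence $\alpha<35/6$, $r\le1$ and $t-r/2\le3/2$. Write $g=K_{ij}$, so that $216g^2\ge215(1+a)^2$, and note that

$$F=tI+(t-r/2)A+(r/2)A^{-1}.$$

*Proof of (6).* Each eigenvalue $\nu$ of $A$ satisfies $(35-6\nu)(1-6\nu)^2\ge0$, that is, $35/\nu\ge426-1332\nu+216\nu^2$. Therefore

$$35(A^{-1})_{ii}\ge426-1332a+216(a^2+g^2)\ge641-902a+431a^2.$$

Put $\theta=t/r\in[2,4]$. Using $140\sqrt\theta\le49.5(\theta+2)$, we obtain

$$\tfrac{70}r(F_{ii}-\alpha)\ge431a^2+(70\theta-937)a+472-49.5\,\theta.$$

The right side is affine in $\theta$. At $\theta=2$ and $\theta=4$ it equals $431a^2-797a+373$ and $431a^2-657a+274$. Both have negative discriminant, so $F_{ii}\ge\alpha$.

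*Proof of (5) at $j$.* We have $F_{ij}=(t-r/2)g-rg/(2\det A)$, a difference of two terms of the same sign. Moreover $|g|\le\alpha/2$, $F_{ii}\ge rA_{jj}/(2\det A)$, $g^2<aA_{jj}$ and $a<6$. Thus

$$\frac{|F_{ij}|}{F_{ii}}\le\max\Big(\frac34,\frac{|g|}{A_{jj}}\Big)\le\max\Big(\frac34,\frac a{0.998(1+a)}\Big)<0.86.$$

*Proof of (5) at $l\notin T_i$.* The submatrix $A'$ of $K$ on $T_i\cup\{l\}$ satisfies $A'^2\preceq\alpha A'$. Hence

$$\langle\phi_l,\Phi x_i\rangle^2=\|A'x_i\|^2-\|Ax_i\|^2\le x_i^T(\alpha A-A^2)x_i.$$

The inequality $(35-6\nu)(1+3\nu)\le60(1+\nu)$ holds for all $\nu$, because $18\nu^2-39\nu+25>0$. For $\nu>0$ it gives

$$\nu(\alpha-\nu)\le\frac{6\alpha}7\cdot\frac{2\nu(1+\nu)}{1+3\nu}\le\frac{6\alpha}7\cdot\frac{\nu(1+\nu)}{(t-r/2)\nu+r/2}.$$

The last fraction is the eigenvalue of $G^2F^{-1}$ corresponding to $\nu$. Since $x_i^TG^2F^{-1}x_i=1/F_{ii}\le1/\alpha$, we get $\langle\phi_l,\Phi x_i\rangle^2\le6/7$.

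In both cases $\|x_i\|\le\|Gx_i\|\le\sqrt2$. Finally, suppose $j\in T_i$ for 35 indices $i\ne j$. Then $t\le2$, and a principal submatrix of $K$ of size 36 has a row of squared norm above $35(0.998)^2>\alpha^2$. This is impossible. ■

Let $X$ and $U$ be the matrices with columns $x_i$ and $u_i$, and put

$$W=\Phi^T\Phi X,\qquad B=12\kappa.$$

If $z$ is $m$-sparse, then $Xz$ is $2m$-sparse and $\|Xz\|^2\le70\|z\|^2$. Hence $\|\Phi Xz\|^2\le140\kappa\|z\|^2$. It follows that $\|\Phi Xz\|\le B\|z\|$, and that

$$\text{every submatrix of $W$ with at most $m$ rows and $m$ columns has norm at most }B.\tag{7}$$

Our candidate certificate for a pattern $s$ is $Ws$.

### B. Few constraints are nearly active

The next lemma is where the threshold enters.

*Lemma 2:* There is $L_0=L_0(t,\delta)$ such that, for every support $\Omega$ of size $m$, at least $15/16$ of the patterns $s$ on $\Omega$ satisfy

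$$\#\{j:|(Ws)_j|\ge1-3\gamma\}\le L_0m.\tag{8}$$

*Proof:* Let $T=\bigcup_{i\in\Omega}T_i$, let $L$ be a large integer, and put $L_0=L+2$. We may assume that at least $Lm$ indices lie outside $T$, since otherwise (8) is trivial.

Let $s$ be a uniform pattern on $\Omega$. Let $f(s)$ be the mean of the $Lm$ largest values of $|(Ws)_j|$ with $j\notin T$. Let $\pi_s$ be the uniform distribution on the corresponding vectors $\pm e_j$, each signed as $(Ws)_j$. Resolve ties and zeros so that $\pi_{-s}$ is the reflection of $\pi_s$. Define

$$\psi=m\,\mathbb E_{e\sim\pi_s}\Phi e,\qquad b=\mathbb E_s\mathbb E_{e\sim\pi_s}\|\Phi e\|^2.$$

Then $\mathbb E\psi=0$ and $\langle\psi,\Phi Xs\rangle=mf(s)$.

*The upper RIP bound.* Apply (4) to a sum of $k$ independent draws from $\pi_s$, and take expectations. The mean of $\pi_s$ has squared norm $1/(Lm)$, so

$$b+\frac{k-1}{m^2}\,\mathbb E\|\psi\|^2\le\kappa(1+t/L).\tag{9}$$

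In particular $\mathbb E\|\psi\|^2=O(m)$.

*The lower RIP bound.* Put $p=\lfloor m\min(1,t/2)\rfloor$ and $h=k-p-1$, so that $ph/m^2=r+O(1/m)$. Choose a uniform $p$-element subset $\Omega'\subset\Omega$, independently of $s$.

Split $\{i\in\Omega':d_i=2\}$ into two halves whose sizes differ by at most one, and select one half with a fair coin. Set $\chi_i=2$ on the selected half, $\chi_i=0$ on the other, and $\chi_i=1$ when $d_i=1$. Over the coin, $\mathbb E\chi_i=1$ and $\mathbb E\chi_i^2=d_i$. The vector

$$\xi=\frac\alpha r\sum_{i\in\Omega'}\chi_is_iu_i$$

is $(p+1)$-sparse and supported in $T$.

Conditionally on $(\Omega',s_{\Omega'})$, and independently of the coin, let $y$ be a sum of $h$ independent draws from the mixture $\mathbb E[\pi_s\mid\Omega',s_{\Omega'}]$. Put $\psi'=\mathbb E[\psi\mid\Omega',s_{\Omega'}]$. The vectors $\xi$ and $y$ have disjoint supports, and $z=\xi-\frac mhy$ is $k$-sparse. Hence

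$$0\le\mathbb E\,z^TKz\le\mathbb E\,\xi^TK\xi-2\,\mathbb E\langle\Phi\xi,\psi'\rangle+\mathbb E\|\psi'\|^2+\frac{m^2}h(b-1).$$

In the cross term we may replace $\psi'$ by $\psi$, since $\xi$ depends on $s$ only through $s_{\Omega'}$. The Walsh expansion of $\psi$ has no constant term, and each other term survives in $\psi'$ with probability at most $p/m$. Thus $\mathbb E\|\psi'\|^2\le\frac pm\mathbb E\|\psi\|^2$. We obtain

$$0\le b-1+\frac{ph}{m^3}\Big[\frac{\alpha^2}{r^2}\sum_{i\in\Omega}d_iu_i^TKu_i-\frac{2\alpha}r\mathbb E\langle\Phi Us,\psi\rangle+\mathbb E\|\psi\|^2\Big].\tag{10}$$

*Combining the bounds.* By (6) and (9), each term in the bracket is $O(m)$. Eliminating $b$ between (9) and (10) gives

$$\mathbb E\big[(t-r)\|\psi\|^2+2\alpha\langle\psi,\Phi Us\rangle\big]-\frac{\alpha^2}r\sum_{i\in\Omega}d_iu_i^TKu_i\le m(\kappa-1)+O(m/L+1).\tag{11}$$

Completing the square shows that

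$$(t-r)\|\psi\|^2+2\alpha\langle\psi,\Phi Us\rangle\ge2\alpha mf(s)-\frac{\alpha^2}{t-r}\|\Phi(X-U)s\|^2.$$

By (6), the left side of (11) is therefore at least $2\alpha m\,\mathbb Ef-\alpha m$. Hence

$$\mathbb Ef\le\frac{\alpha+\kappa-1}{2\alpha}+O(1/L+1/m)\le1-5\gamma$$

once $L$ and $m$ are large.

By Markov's inequality, $f\le1-4\gamma$ with probability at least $\gamma$. By concentration, at least $15/16$ of the patterns lie within Hamming distance $m^{2/3}$ of this event. By (7), $|f(s)-f(\tilde s)|\le B\|s-\tilde s\|/\sqrt m$. All these patterns therefore have $f<1-3\gamma$, which implies (8) because $|T|\le2m$. ■

### C. Regular supports

*Definition 1 (Regular supports):* Let $|\Omega|=m$ and $0<\sigma<1$. A row of $W$ is *exceptional* if its restriction to $\Omega$ still has norm greater than $\sigma$ after one entry of largest modulus is deleted. The support $\Omega$ is *$\sigma$-regular* if at most $\sigma m$ rows are exceptional.

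Suppose that $\mu(\Phi)\le(1-\delta)\sigma/\sqrt m$ before rescaling. Then (2) holds and $|W_{ji}|\le\sigma/\sqrt m$ for $j\ne i$, so every support is $\sigma$-regular. For general dictionaries we show that a random support is often regular.

*Lemma 3:* For each $\tau>0$ there is $R(\tau)$ with the following property. For every index set $J$ with $|J|\le m$, at most $R(\tau)m$ rows of $W$ have norm at least $\tau$ on $J$. The same holds for columns.

*Proof:* Let $g$ be a standard Gaussian vector in $\mathbb R^J$. For each row with norm at least $\tau$ on $J$, consider the following event: the component of $g$ along the restricted row lies in $[2B/\tau,\,2B/\tau+1]$, and the orthogonal component has squared norm at most $2m$.

By independence and Markov's inequality, this event has probability at least some $1/R(\tau)>0$ that does not depend on $m$. On the event, the row has inner product at least $2B$ with $g$, and $\|g\|^2\le3m$. If $m$ of these events occurred together, (7) would give $4B^2m\le3B^2m$. So fewer than $m$ occur, and taking expectations proves the claim. The same argument applies to $W^T$. ■

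*Lemma 4:* For each $\sigma\in(0,1)$ there is an integer $q$ with the following property. Given $m$ disjoint blocks of $q$ indices, choose $i_1,\dots,i_m$ independently and uniformly, one from each block. Then $\{i_1,\dots,i_m\}$ is $\sigma$-regular with probability at least $1/2$.

*Proof:* Let $Z_j=\sum_lW_{j,i_l}^2$ and $p_j=\mathbb P(Z_j\ge\sigma^2/2)$. Lemma 3 gives $\sum_jp_j\le Rm$, where $R=R(\sigma/\sqrt2)$.

We use the stopping argument of Hoffmann-Jørgensen [16]. If row $j$ is exceptional, then the partial sums of $Z_j$ reach $\sigma^2/2$, and the terms after the first such time also sum to at least $\sigma^2/2$. By independence, row $j$ is exceptional with probability at most $p_j^2$.

Put $\zeta=\sigma/(4R)$. Suppose that $p_j>\zeta$ on a set $J$ of $\lceil\sigma m/4\rceil$ rows. Sum over the $qm$ indices $i$ in the blocks and apply Lemma 3 to columns. For any $\tau>0$ this gives

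$$\frac{\zeta\sigma^3m}8\le\sum_{j\in J}\mathbb EZ_j=\frac1q\sum_i\sum_{j\in J}W_{ji}^2\le\Big(\tau^2+\frac{B^2R(\tau)}q\Big)m.$$

Choosing $\tau$ small and then $q$ large makes this impossible. So fewer than $\sigma m/4$ rows have $p_j>\zeta$. The expected number of exceptional rows is then at most $\sigma m/4+\zeta Rm=\sigma m/2$, and Markov's inequality completes the proof. ■

### D. From approximate certificates to recovery

For a pattern $s$ with support $\Omega$, let

$$\mathcal C(s)=\{w:\ w_\Omega=s,\ \|w_{\Omega^c}\|_\infty\le1-\gamma\}.$$

*Lemma 5:* For each $\epsilon>0$ there is $\sigma>0$ such that, on every $\sigma$-regular support, at least half of the patterns satisfy

$$\operatorname{dist}(Ws,\mathcal C(s))\le\epsilon\sqrt m.\tag{12}$$

*Proof:* Let $s$ be a uniform pattern on the support $\Omega$, and write $w=Ws$. Let $s'$ be a noisy copy of $s$ as in the hypercontractive inequality, with $\rho=1-\gamma$. Let $\mathcal H$ be the set of patterns satisfying (8), and put

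$$\mathcal G=\{s:\mathbb P(s'\in\mathcal H\mid s)\ge3/4\}.$$

Lemma 2 and Markov's inequality give $\mathbb P(\mathcal G)\ge3/4$.

Fix $0<\tau\le\gamma/2$. Call a row of $W$ *light* if its norm on $\Omega$ is less than $\tau$, and *heavy* otherwise. Rows indexed by $\Omega$ are heavy, since $W_{jj}=1$. We move $w$ into $\mathcal C(s)$ one coordinate at a time.

*Light rows.* Replace $w_j$ by zero whenever $|w_j|>1-\gamma$. To bound the cost, define

$$\mathcal A_j=\{s\in\mathcal G:|w_j|>1-\gamma\},\qquad\mathcal B_j=\{s\in\mathcal H:|w_j|\ge1-3\gamma\}.$$

Given $s\in\mathcal A_j$, the variable $(Ws')_j$ has mean of modulus greater than $1-2\gamma$ and variance at most $\gamma^2/4$. By Chebyshev's inequality and the definition of $\mathcal G$, we have $s'\in\mathcal B_j$ with conditional probability at least $1/2$. Hypercontractivity now gives

$$\tfrac12\mathbb P(\mathcal A_j)\le\big(\mathbb P(\mathcal A_j)\mathbb P(\mathcal B_j)\big)^{1/(1+\rho)},\qquad\text{so}\qquad\mathbb P(\mathcal A_j)^\rho\le4\,\mathbb P(\mathcal B_j).$$

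By the inequalities of Hölder and Khintchine,

$$\mathbb E[w_j^2\,1_{\mathcal A_j}]\le\big(\mathbb E|w_j|^{2/\gamma}\big)^\gamma\,\mathbb P(\mathcal A_j)^\rho\le\frac{8\tau^2}\gamma\,\mathbb P(\mathcal B_j).$$

Moreover $\sum_j\mathbb P(\mathcal B_j)\le L_0m$ by the definition of $\mathcal H$.

*Heavy rows.* There are at most $R(\tau)m$ of these. Replace $w_j=\sum_{i\in\Omega}W_{ji}s_i$ by its term with the largest $|W_{ji}|$. By (5), this term is $s_j$ if $j\in\Omega$, and has modulus at most $1-\gamma$ otherwise. The mean squared change is at most $B^2$ for an exceptional row, and at most $\sigma^2$ for any other.

Altogether,

$$\mathbb E\big[1_{\mathcal G}\operatorname{dist}(Ws,\mathcal C(s))^2\big]\le\big(8L_0\tau^2/\gamma+R(\tau)\sigma^2+B^2\sigma\big)m.$$

Choose $\tau$ and then $\sigma$ to make this at most $\epsilon^2m/4$. By Markov's inequality, (12) holds with probability at least $3/4-1/4$. ■

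*Proof of Theorem 2(b):* We first show that there is $C_1=C_1(t,\delta)$ such that, for all $z$ and all $\Omega$ of size $m$,

$$\|z\|\le C_1\big(\|\Phi z\|+\|z_{\Omega^c}\|_1/\sqrt m\big).\tag{13}$$

Split $z_{\Omega^c}$, in order of decreasing modulus, into pieces $z^1,z^2,\dots$ of $h=\lfloor m/(16\kappa)\rfloor$ entries. Then $\sum_{l\ge2}\|z^l\|\le\|z_{\Omega^c}\|_1/\sqrt h$. The part of $z^0=z_\Omega+z^1$ outside its $m$ largest entries has norm at most $\|z^0\|/(4\sqrt\kappa)$. So (4) gives $\|\Phi z^0\|\ge\|z^0\|/2$, and (13) follows from the triangle inequality.

Take $\epsilon=\gamma/(8C_1)$, then $\sigma$ from Lemma 5, and then $q$ from Lemma 4.

If $|\Gamma|\ge qm$, we can generate a uniform pattern in $\Gamma$ by choosing $m$ disjoint blocks of size $q$ uniformly at random, and then one uniform signed index from each block. In the case of small coherence we use blocks of size one, since every support is regular.

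Condition on the blocks. The patterns now form a product of $m$ probability spaces, in which (12) has probability at least $1/4$. By concentration, except with probability $4e^{-\epsilon^4m}$, the pattern $s$ differs in fewer than $\epsilon^2m$ blocks from some $s^0$ satisfying (12). Fix such an $s$, with support $\Omega$.

Take the point of $\mathcal C(s^0)$ nearest to $Ws^0$, and reset its $j$th entry to $s_j$ wherever $s_j\ne s_j^0$. This changes at most $2\epsilon^2m$ entries, each by at most 2, and produces a point $w\in\mathcal C(s)$. With $v=\Phi Xs^0$ we have

$$\|v\|\le B\sqrt m,\qquad\|\Phi^Tv-w\|\le4\epsilon\sqrt m.$$

Together with (13), this gives for every $z$

$$\begin{aligned}|\langle s,z\rangle|&\le(1-\gamma)\|z_{\Omega^c}\|_1+B\sqrt m\,\|\Phi z\|+4\epsilon\sqrt m\,\|z\|\\&\le(1-\gamma/2)\|z_{\Omega^c}\|_1+(B+1)\sqrt m\,\|\Phi z\|.\end{aligned}\tag{14}$$

Now let $z=\hat y-y^\star$, so that $\|\Phi z\|=O(\eta)$. The inequality $\|\hat y\|_1\le\|y^\star\|_1$ implies

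$$\|z_{\Omega^c}\|_1\le|\langle s,z\rangle|+2\|y^\star_{\Omega^c}\|_1.$$

By (14), $\|z_{\Omega^c}\|_1=O(\sqrt m\,\eta+\|y^\star_{\Omega^c}\|_1)$, and (13) gives (3). Exact recovery is the case $\eta=0$, $y^\star_{\Omega^c}=0$. Finally, $4e^{-\epsilon^4m}\le e^{-cm}$ for $c\le\epsilon^4/2$ and large $m$. ■

## IV. How pessimistic is the RIP?

Davies and Gribonval [1] point out that RIP guarantees take the worst case over signs, supports and dictionaries at once. Theorem 2 measures the cost of the first two. Averaging over signs and supports within a large subdictionary moves the threshold from $0.707$ to $0.745$ at order $2m$, and from $1/3$ to $9/17$ at order $m$. Beyond those values the RIC alone cannot guarantee recovery of even one pattern in that subdictionary.

Several questions remain open. In our examples $\Gamma$ is a small part of a much larger dictionary. When $\Gamma$ is the whole dictionary, Theorem 2(b) still applies, but we have not shown that its constant is optimal. We do not know whether the coherence condition for a prescribed support, or condition (2) for $t>2$, can be removed. We have not optimised $c$ and $C$, and the proof does not address $p<1$.
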